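\documentclass[prl,aps,10pt,onecolumn]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm,dsfont,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathds 1}
\newcommand{\wn}{\varrho_{\rm wn}}
\newcommand{\ba}{\mathsf a}
\newcommand{\bb}{\mathsf b}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\par\smallskip\noindent\textit{Proof.}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{When does Pauli tomography produce a Wigner semicircle?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the linear estimate of the completely mixed $n$-qubit state from $M$ Pauli measurements with arbitrary prescribed settings. As $n\to\infty$, its spectrum follows the semicircle of Knips \textit{et al.} if and only if the Hamming distance between the settings of two typical shots diverges and $\log(M/\gamma^n)/\sqrt n\to+\infty$, where $\gamma=2^{13/5}/5\approx1.21$. Under the same condition on the settings, and for $M^{1/n}\to\beta\in(1,\gamma)$, the subsequential limits of the rescaled spectrum are explicit free semistable laws. For complete or uniformly random settings we also characterize the states whose estimation error follows this semicircle.
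\end{abstract}

\maketitle

\textit{Introduction.---}Linear inversion of tomographic data returns a matrix whose eigenvalues are broadened by counting noise and are often negative. Knips \textit{et al.}~\cite{Knips} identified the shape of this broadening for the completely mixed state of $n$ qubits. They take $N$ shots in each of the $3^n$ Pauli settings, approximate the counts by Gaussian variables, and show that the spectrum tends to a Wigner semicircle of radius $2(5/6)^{n/2}/\sqrt N$. Later work gave operator norm bounds~\cite{GKKT}, a semicircle law for the covariant measurement~\cite{AKG}, and a comparison with the Gaussian unitary ensemble~\cite{Keenan}. The strongest general tools are the intrinsic freeness and universality theorems~\cite{BBvH,BvH}. For uniformly random settings they yield the semicircle, edges included, from $M\gg n^4(8/5)^n$ shots. They too pass through a Gaussian matrix, and they need exponentially many distinct settings. Yet the same estimator is now used, as a classical shadow~\cite{HKP}, with few shots and few settings.

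Here we find the exact range of validity of the law of Ref.~\cite{Knips} for the completely mixed state, with no Gaussian approximation. About $1.21^n$ shots in total are necessary and sufficient, and the number of distinct settings may grow arbitrarily slowly. At smaller exponential rates we determine the heavy-tailed laws that replace the semicircle. For complete or uniformly random settings we extend the criterion to arbitrary states.

\textit{Linear estimation with arbitrary settings.---}A \emph{design} is a prescribed list of settings $\bm s^1,\dots,\bm s^M\in\{1,2,3\}^n$, repetitions allowed. Shot $i$ measures a fresh copy of $\varrho$ and gives an outcome $\bm r^i\in\{\pm1\}^n$. The estimate is the mean of the snapshots,
\begin{equation}
\tilde\varrho=\frac1M\sum_{i=1}^M\hat\varrho_i,\qquad
\hat\varrho_i=\bigotimes_{j=1}^n\frac{\id+3r^i_j\sigma_{s^i_j}}2 .
\end{equation}
The \emph{complete} design uses every setting $N\ge1$ times and gives the estimator of Ref.~\cite{Knips}. We call the settings \emph{balanced} if they are complete, or are drawn independently and uniformly for each shot. The estimate is then unbiased for all states. For white noise, $\wn=\id/2^n$, it is unbiased under every design. Put
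\begin{equation}
a_0=\sqrt{M(5/2)^n},\qquad R=\frac{2a_0}M,\qquad X=\frac2R(\tilde\varrho-\varrho).
\end{equation}
For $M=3^nN$, $R$ is the radius quoted above. All limits are for $n\to\infty$, and convergence of a spectrum means weak convergence in probability of the empirical eigenvalue distribution. A matrix \emph{obeys the semicircle law} if the limit has density $\sqrt{4-x^2}/2\pi$ on $[-2,2]$.

\textit{Eigenvalue distribution for many shots.---}Call a sequence of designs \emph{spread} if, for every fixed $L$,
\begin{equation}
M^{-2}\,\#\{(i,i'):\ \bm s^i\text{ and }\bm s^{i'}\text{ differ on at most }L\text{ qubits}\}\longrightarrow0 .
\label{eq:spread}
\end{equation}
We measure the number of shots by
\begin{equation}
t_n=\frac5{4\sqrt n}\log_2\frac M{\gamma^n},\qquad \gamma=\frac{2^{13/5}}5=1.2125\ldots
\end{equation}

\stmt{Theorem 1.}\textit{Let $\varrho=\wn$ and take any sequence of designs. Then $X$ obeys the semicircle law if and only if the designs are spread and $t_n\to+\infty$.}\medskip

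The proof is in SM~5. The complete design satisfies both conditions, even for $N=1$. Random designs are covered by conditioning on the settings. For example, $m$ independent uniform settings, each repeated equally often, satisfy Eq.~(\ref{eq:spread}) in probability as soon as $m\to\infty$. By comparison, Ref.~\cite{BBvH} needs $\|\operatorname{Cov}(X)\|$ to be small. Testing on the Pauli string of the most frequent setting shows that this norm is at least $(9/5)^n/m$.

The constant $\gamma$ comes from the spectrum of a single snapshot. A uniformly chosen eigenvalue has the law of
\begin{equation}
\xi=(-1)^n(-2)^K,\qquad \Pr(K=k)=p_k=2^{-n}\binom nk .
\end{equation}
The second moment $\E\xi^2=(5/2)^n$ is carried by $K\approx4n/5$, and these eigenvalues form a fraction $\gamma^{-n+o(n)}$ of the spectrum. About $\gamma^n$ snapshots are needed before their eigenspaces can fill the Hilbert space.

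\textit{Eigenvalue distribution for few shots.---}The next result describes the critical window and all smaller positive exponential rates. Let $\Phi$ be the standard normal distribution function. The function $2\kappa^\kappa(1-\kappa)^{1-\kappa}$ increases from $1$ to $\gamma$ as $\kappa$ runs from $1/2$ to $4/5$.

\stmt{Theorem 2.}\textit{Let $\varrho=\wn$ and let the designs be spread.}

\textit{(a) Suppose $\liminf M^{1/n}\ge\gamma$, and define $a>0$ by $M\,\E\min(\xi^2/a^2,1)=1$. Then $M(\tilde\varrho-\wn)/a$ obeys the semicircle law. If $t_n\to t\in(-\infty,+\infty]$, then $a/a_0\to\sqrt{\Phi(t)}$, so the radius for $\tilde\varrho$ is asymptotically $R\sqrt{\Phi(t)}$.}

\textit{(b) Suppose $M^{1/n}\to\beta\in(1,\gamma)$. Define $\kappa\in(1/2,4/5)$ and $\alpha\in(0,2)$ by}
\begin{equation}
2\kappa^\kappa(1-\kappa)^{1-\kappa}=\beta,\qquad 2^\alpha=\frac\kappa{1-\kappa}.
\end{equation}
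\textit{Let $k_n$ be the largest integer with $\theta_n=Mp_{k_n}\ge1$. The sequence $\theta_n$ is bounded. Along every subsequence with $\theta_n\to\theta$, the spectrum of $(-1)^n(-2)^{-k_n}M\tilde\varrho$ converges to the freely infinitely divisible law $\mu_{\alpha,\theta}$ with $R$-transform}
\begin{equation}
\mathcal R(z)=\frac\theta{1+2^{\alpha-1}}+\theta\sum_{j\in\mathbb Z}2^{-\alpha j}
\left[\frac{(-2)^j}{1-(-2)^jz}-(-2)^j\,1_{\{j\le0\}}\right],\qquad \operatorname{Im}z<0 .
\label{eq:Rtransform}
\end{equation}

The proof is in SM~2--4. The law $\mu_{\alpha,\theta}$ has free L\'evy measure $\theta\sum_j2^{-\alpha j}\delta_{(-2)^j}$, and hence unbounded support. By convergence of types, no shift and rescaling produces a semicircle in case (b). The law is semistable, since $-2\mathcal R(-2z)=2^\alpha\mathcal R(z)$.

The scalar counterpart of this transition is known. Sums of exponentially many random products pass from Gaussian to stable limits~\cite{BBM}, and to semistable limits in the lattice case~\cite{Kabluchko}. The Bercovici--Pata correspondence~\cite{BP} carries such limit theorems over to free variables, and unitarily invariant matrices realize it~\cite{BG}. The new point is that snapshots add freely, although each holds only $n$ random bits and two of them may share their bases on almost all qubits. Related sums of tensor products were studied in Ref.~\cite{CYY}, with rank-one factors of growing local dimension.

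As in Ref.~\cite{Knips}, we expand the moments over partitions and must remove the crossing ones. There they cancel because of random commutation signs, the mechanism of Speicher's central limit theorem~\cite{Speicher}. That argument concerns pairings, whereas below the threshold blocks of every size contribute. We replace it by a strict contraction on each qubit where two crossing shots use different bases (SM~2).

\textit{Different states.---}Let $\mathcal D(A)=\frac15A+\frac25\Tr(A)\id$ be the qubit channel that shrinks the Bloch vector by a factor of five, and let $\|\cdot\|_1$ be the trace norm.

\stmt{Theorem 3.}\textit{Let the settings be balanced, and let $\varrho$ be any sequence of $n$-qubit states. Then $X$ obeys the semicircle law if and only if $t_n\to+\infty$ and}
\begin{equation}
\|\mathcal D^{\otimes n}(\varrho)-\wn\|_1\longrightarrow0 .
\label{eq:flat}
\end{equation}

The proof, in SM~6, uses Ref.~\cite{BBvH}. Typical pure states satisfy Eq.~(\ref{eq:flat}). Indeed, the squared norm is at most $\sum_{\bm\mu\ne0}25^{-|\bm\mu|}T_{\bm\mu}^2$, where $T_{\bm\mu}=\Tr(\varrho\sigma_{\bm\mu})$ and $|\bm\mu|$ counts the nonidentity factors. Its Haar average is at most $(14/25)^n$.

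A GHZ state of fixed weight $q>0$ mixed with white noise violates Eq.~(\ref{eq:flat}). After $\mathcal D^{\otimes n}$, a measurement in the computational basis gives a fraction of ones near $2/5$ or $3/5$ with probability tending to $q$, while white noise gives a fraction near $1/2$. Thus the radius $R$, which Ref.~\cite{Knips} applies to this family at $n=6$, does not remain valid for large $n$. On the scale $R$, the replacement of the error by a Gaussian unitary matrix proposed in Ref.~\cite{Keenan} therefore cannot hold for all states. This agrees with the deformation seen in the GHZ simulations of that work.

The transition of Theorem~2 also occurs for pure states. For a Haar random pure state and $M=o(2^{n/2})$, the law of the data is within $o(1)$ of that for white noise in total variation (SM~7). Since $\gamma<\sqrt2$, this range contains case (b) and the whole critical window.

\textit{Different tomography schemes.---}If every qubit is measured with the tetrahedral symmetric measurement, the snapshots have the same eigenvalues as before. Theorem~2 then holds for white noise with the same constants, and no condition on settings is needed (SM~7).

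\textit{Required number of measurements.---}The theorems concern the bulk of the spectrum. The extreme eigenvalues settle later. For white noise and independent uniform settings, $\lambda_{\max}(X)\to\infty$ in probability if $M\ll(8/5)^n$. For $M\gg n^4(8/5)^n$, a direct application of Refs.~\cite{BBvH,BvH} shows that the extreme eigenvalues of $X$ tend to $\pm2$ (SM~7). So this experiment has three separate scales. The semicircle forms near $1.21^n$ shots and the outliers disappear near $1.6^n$ shots. The estimate becomes positive when $R$ falls below $2^{-n}$, that is, at $4\cdot10^n$ shots, as predicted in Ref.~\cite{Knips}. Between the first two scales, pure noise produces eigenvalues far outside the semicircle, so they cannot be read as evidence of a low rank component.

\textit{Conclusions.---}For white noise, the semicircle of Pauli tomography is governed by one condition on the settings and one on the number of shots. For balanced settings, one further condition describes the admissible states. These results are asymptotic, and the critical window spans factors $e^{O(\sqrt n)}$ in $M$. We have not determined the limiting shape for subexponential $M$, nor treated arbitrary states together with arbitrary designs.

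\section*{\large Supplemental Material}

\section{SM~1: Notation and standard estimates}

We write $\tau$ for the normalized trace. Let $K_i=\sum_j(\id+r^i_j\sigma_{s^i_j})/2$, where the $j$th term acts on qubit $j$. Then $\hat\varrho_i=(-1)^n(-2)^{K_i}$. For every outcome and every function $f$ we have $\tau f(K_i)=\E f(K)$. For white noise all signs $r^i_j$ are independent and uniform, so that also
\begin{equation}
\E f(K_i)=\E f(K)\,\id .
\label{eq:scalar}
\end{equation}

Weighting the law of $K$ by $\xi^2$ gives the binomial law with parameter $4/5$ and standard deviation $\frac25\sqrt n$. Since $\log_2a_0=\frac45n+\frac25\sqrt n\,t_n$, the central limit theorem gives, for each fixed $c>0$,
\begin{equation}
(2/5)^n\,\E[\xi^2;|\xi|\le ca_0]=\Phi(t_n)+o(1).
\label{eq:clt}
\end{equation}

We use two facts about Hermitian $2^n\times2^n$ matrices $A,A'$. Their spectral distribution functions differ by at most $2^{-n}\operatorname{rank}(A-A')$. Moreover, by Lidskii's inequality, every $1$-Lipschitz function $\psi$ satisfies
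\begin{equation}
|\tau\psi(A)-\tau\psi(A')|\le\tau|A-A'| .
\label{eq:lidskii}
\end{equation}
Suppose $H$ is a fixed matrix plus $M$ independent terms, each of normalized trace norm at most $\epsilon$. Then Eq.~(\ref{eq:lidskii}) and the Efron--Stein inequality give
\begin{equation}
\operatorname{Var}\tau\psi(H)\le2M\epsilon^2 .
\label{eq:conc}
\end{equation}
For $H=X$ and any state we can take $\epsilon=(3/2)^n/a_0$, so $M\epsilon^2=(9/10)^n$. Hence $X$ obeys the semicircle law exactly when its expected spectral distribution converges to the semicircle.

\section{SM~2: Bounds for crossing partitions}

Let $\pi$ be a partition of $\{1,\dots,p\}$ without singletons, and let $B(e)$ be the block containing $e$. Call $e$ an \emph{end} if it is the smallest or largest element of its block. Attach independent random variables $r_B$, each with finitely many values, to the blocks. Let $y_e$ be a square matrix that depends only on $r_{B(e)}$.

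The first lemma is a row and column estimate of a kind familiar from noncommutative Khintchine inequalities~\cite{Buchholz}. We give the proof because we need its equality case.

\stmt{Lemma 1.}
\begin{equation}
\|\E\,y_p\cdots y_1\|\le\prod_{B\in\pi}\|\E\,y_{\min B}^\dagger y_{\min B}\|^{1/2}\,\|\E\,y_{\max B}y_{\max B}^\dagger\|^{1/2}\prod_{e\text{ not an end}}\max\|y_e\| .
\end{equation}

\pf Say that $B$ is \emph{open} at $e\in\{0,\dots,p\}$ if $\min B\le e<\max B$. Let $\mathcal H_e$ be the space of vector-valued functions of the variables of the blocks open at $e$, with the mean square norm. Define $C_e:\mathcal H_{e-1}\to\mathcal H_e$ to be multiplication by $y_e$, followed by averaging over $r_{B(e)}$ if $e=\max B(e)$. Then $\E\,y_p\cdots y_1=C_p\cdots C_1$. If $e$ is first in its block, $C_e^\dagger C_e=\E y_e^\dagger y_e$. If it is last, $C_eC_e^\dagger=\E y_ey_e^\dagger$. Otherwise $\|C_e\|\le\max\|y_e\|$. \done

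Now consider one qubit. Fix $\kappa\in(1/2,1)$ and put $\lambda=2\kappa-1$. Let each $r_B$ be a uniform sign, choose $\sigma_B\in\{\sigma_1,\sigma_2,\sigma_3\}$, and set
\begin{equation}
\Pi_B=\frac{\id+r_B\sigma_B}2,\qquad h_B=\id+\lambda r_B\sigma_B,\qquad
y_e=\begin{cases}h_{B(e)}^{1/2}\exp(\mathrm i\phi_e\Pi_{B(e)})&\text{if $e$ is an end},\\ \exp(\mathrm i\phi_e\Pi_{B(e)})&\text{otherwise}.\end{cases}
\label{eq:ye}
\end{equation}

\stmt{Lemma 2.}\textit{Suppose that the blocks $\ba\ni1$ and $\bb\ni p$ are distinct, that $\min\bb<\max\ba$, and that $\sigma_\ba\ne\sigma_\bb$. Then $|\E\,\tau(y_p\cdots y_1)|\le1-\delta$ for all real $\phi_1,\dots,\phi_p$, where $\delta>0$ depends only on $p$ and $\kappa$.}

\pf Since $\E h_B=\id$, all the maps $C_e$ are contractions. The phases range over a torus, and there are finitely many choices of $\pi$ and of the $\sigma_B$. So it suffices to exclude modulus one. In that case $C_p\cdots C_1=\omega\id$ with $|\omega|=1$.

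Put $F_e=C_e\cdots C_1$. For a unit vector $u$, the vectors $F_eu$ and $\omega(C_p\cdots C_{e+1})^\dagger u$ have norm at most one and inner product one, so they coincide. Hence every $F_e$ is an isometry, and
\begin{equation}
F_e=C_eF_{e-1},\qquad F_{e-1}=C_e^\dagger F_e .
\label{eq:both}
\end{equation}
While $B$ is open, regard $r_B$ as a multiplication operator on $\mathcal H_e$. If $B$ is open at both $e-1$ and $e$, then $r_BC_e=C_er_B$. By Eq.~(\ref{eq:both}), the $2\times2$ matrix $F_e^\dagger r_BF_e$ is therefore the same for all $e$ at which $B$ is open.

Let $l=\max\ba$. For $B=\ba$, the value of this matrix at $e=1$ is $\E[r_\ba h_\ba]=\lambda\sigma_\ba$. Its value at $e=l-1$ is $F_l^\dagger C_lr_\ba C_l^\dagger F_l=\lambda F_l^\dagger\sigma_\ba F_l$. Thus $F_l^\dagger\sigma_\ba F_l=\sigma_\ba$. As $F_l$ is an isometry and $\sigma_\ba^2=\id$, expanding $\|\sigma_\ba F_lu-F_l\sigma_\ba u\|^2$ gives zero. So $\sigma_\ba F_l=F_l\sigma_\ba$.

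The block $\bb$ is open at $l$ and at $p-1$, and $F_{p-1}=\omega C_p^\dagger$. Hence
\begin{equation}
F_l^\dagger r_\bb F_l=C_pr_\bb C_p^\dagger=\lambda\sigma_\bb .
\end{equation}
The left side commutes with $\sigma_\ba$, because $r_\bb$ does and $\sigma_\ba F_l=F_l\sigma_\ba$. The right side does not, which is a contradiction. \done

\section{SM~3: Freeness of the snapshots (moment method)}

The compactly supported law with free cumulants $c_1,c_2,\dots$ has $p$th moment $\sum_\pi\prod_{B\in\pi}c_{|B|}$, summed over the noncrossing partitions of $\{1,\dots,p\}$. Its $R$-transform is $\sum_jc_jz^{j-1}$~\cite{NS}.

\stmt{Proposition 1.}\textit{Let $\varrho=\wn$ and let the designs be spread. Let $f=f_n$ be uniformly bounded real functions on $\{0,\dots,n\}$ such that}

\textit{(i) $M\,\E f(K)^j\to c_j$ for every $j\ge2$, with $c_2>0$;}

\textit{(ii) under the law proportional to $p_kf(k)^2$, $k/n$ converges in probability to some $\kappa\in(1/2,1)$.}

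\noindent\textit{Then the spectrum of $H=\sum_i[f(K_i)-\E f(K)\id]$ converges to the law with free cumulants $0,c_2,c_3,\dots$.}

\subsection{Centering and noncrossing partitions}

Fix $\kappa'\in(1/2,\kappa)$. The event $K\ge\kappa'n$ has probability $o(1)$, and by (ii) its complement carries a fraction $o(1)$ of $\E f^2$. The Cauchy--Schwarz inequality on each of the two events gives
\begin{equation}
(\E|f|)^2=o(\E f^2)=o(1/M).
\end{equation}
So subtracting $\E f$ from $f$ preserves (i) and (ii), and we may assume $\E f=0$ and $|f|\le\Lambda$. The $c_j$ grow at most exponentially, so the limit law is determined by its moments. By Eq.~(\ref{eq:conc}), it is enough to prove convergence of $\E\tau(H^p)$.

Expand $H^p$ and group the terms by the partition $\pi$ that records which shot indices coincide. A partition with $m$ blocks contributes the sum, over distinct indices $(i_B)_{B\in\pi}$, of
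\begin{equation}
w=\E\,\tau\big[f(K_{i_{B(p)}})\cdots f(K_{i_{B(1)}})\big].
\end{equation}
By Eq.~(\ref{eq:scalar}), a block $B$ that is a cyclic interval can be deleted at the cost of the factor $\E f^{|B|}$. This factor is $O(1/M)$, and it is zero for a singleton. A noncrossing partition can be removed entirely by such deletions. Since spread designs have $M\to\infty$, it contributes $\prod_Bc_{|B|}+o(1)$, with $c_1=0$.

\subsection{Crossing partitions}

Let $\pi$ be crossing and without singletons. Delete cyclic intervals as long as possible. Each deletion removes one summation index and gives a factor $O(1/M)$. It therefore suffices to treat a nonempty partition in which no block is a cyclic interval.

Call a nonempty arc between two cyclically consecutive elements of one block a \emph{gap}. Choose a shortest gap. Let $\bb$ be the block that bounds it, and $\ba$ the block of its first point. If $\ba$ lay inside the gap, it would have a shorter gap, since it is not an interval. So $\ba$ has an element outside. Rotate the trace so that the gap starts at $1$. Then $1\in\ba$, $p\in\bb$ and $\min\bb<\max\ba$.

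For every choice of indices, Lemma~1 and Eq.~(\ref{eq:scalar}) give
\begin{equation}
|w|\le\Lambda^{p-2m}(\E f^2)^m=O(M^{-m}).
\label{eq:crude}
\end{equation}
Fix $L$. By Eqs.~(\ref{eq:spread}) and (\ref{eq:crude}), the choices in which shots $i_\ba$ and $i_\bb$ differ on fewer than $L$ qubits contribute $o(1)$ in total.

For any other choice, select a set $J$ of $L$ qubits on which these two settings differ. Split $K_{i_B}$ into its part on $J$, with spectral projections $P_{B,0},\dots,P_{B,L}$, and the rest $K'_B$. Then
\begin{equation}
f(K_{i_B})=\sum_{j=0}^LP_{B,j}\otimes f(j+K'_B).
\end{equation}
The outcomes inside and outside $J$ are independent, so
\begin{equation}
w=\sum_{\bm j\in\{0,\dots,L\}^p}w_J(\bm j)\,w'(\bm j),\qquad w_J(\bm j)=\E\,\tau\big[P_{B(p),j_p}\cdots P_{B(1),j_1}\big].
\end{equation}
Here $w'(\bm j)$ is the corresponding expected trace of the factors $f(j_e+K'_{B(e)})$.

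To bound $w'$, draw $x\in\{0,1\}^n$ with probability proportional to $f(|x|)^2$. Given its weight $|x|$, the string is uniform. By (ii), any $L$ of its bits thus converge in law to independent Bernoulli variables with parameter $\kappa$. If $K'$ is binomial with parameters $n-L$ and $1/2$, this says that
\begin{equation}
\frac{\E f(j+K')^2}{\E f(K)^2}\longrightarrow g_j^2,\qquad g_j=(2\kappa)^{j/2}(2-2\kappa)^{(L-j)/2}.
\end{equation}
Lemma~1 now gives, uniformly in the indices,
\begin{equation}
|w'(\bm j)|\le(1+o(1))\,\Lambda^{p-2m}(\E f^2)^m\prod_{e\text{ end}}g_{j_e}.
\label{eq:outside}
\end{equation}

To bound $w_J$, take the tensor product over $J$ of the matrices (\ref{eq:ye}), using on each qubit the settings and outcomes of the chosen shots. It equals $\sum_jg_j\exp(\mathrm ij\phi_e)P_{B(e),j}$ if $e$ is an end, and the same sum without $g_j$ otherwise. Hence $w_J(\bm j)\prod_{e\text{ end}}g_{j_e}$ is a Fourier coefficient of a product of $L$ single-qubit expected traces. Lemma~2 applies to each of them, so this coefficient has modulus at most $(1-\delta)^L$. With Eq.~(\ref{eq:outside}) we obtain
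\begin{equation}
|w|\le(1+o(1))\,(L+1)^p(1-\delta)^L\,\Lambda^{p-2m}(\E f^2)^m .
\end{equation}
Sum over the at most $M^m$ choices of indices, let $n\to\infty$, and then let $L\to\infty$. The contribution of $\pi$ tends to zero, which proves Proposition~1. \done

\section{SM~4: Proof of Theorem 2}

We use $p_{k+1}/p_k=(n-k)/(k+1)$, and $p_k=[2\kappa^\kappa(1-\kappa)^{1-\kappa}]^{-n}e^{o(n)}$ when $k/n\to\kappa$.

\subsection{Semicircular regime}

Let $b=\log_2a$ and $k_*=\min(\lfloor b\rfloor,n)$. By the definition of $a$, the weights $w_k=Mp_k\min(4^{k-b},1)$ sum to one. For each $\kappa\in(1/2,4/5)$ we have $Mp_{\lceil\kappa n\rceil}\to\infty$, and so $k_*\ge(4/5-o(1))n$.

If $k\le k_*$ and $k_*-k$ is bounded, then $w_{k-1}/w_k=k/[4(n-k+1)]\ge1-o(1)$. Thus arbitrarily many weights are at least $(1-o(1))w_k$, which forces
\begin{equation}
w_{k_*-j}\to0\qquad\text{for every fixed }j\ge0 .
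\label{eq:layer}
\end{equation}
For $k\ge k_*$ we have $p_{k+1}/p_k\le1/4+o(1)$. If $k_*<n$, then $Mp_{k_*}\le4w_{k_*}$, and summing a geometric series gives
\begin{equation}
M\Pr(K>k_*)\le M\,\E[|\xi|/a;K>k_*]=O(w_{k_*})\to0 .
\label{eq:tail}
\end{equation}
If $k_*=n$, these quantities vanish.

Put $f(k)=a^{-1}(-1)^n(-2)^k1_{\{k\le k_*\}}$, so that $|f|\le1$. Equation~(\ref{eq:tail}) gives $M\E f^2\to1$. For $j\ge3$, Eq.~(\ref{eq:layer}) gives $M\E|f|^j=\sum_{k\le k_*}w_k2^{(j-2)(k-b)}\to0$. The law in (ii) is the binomial law with parameter $4/5$, conditioned on $k\le k_*$. This event has probability $e^{-o(n)}$, while deviations of order $n$ are exponentially unlikely. So (ii) holds with $\kappa=4/5$.

Proposition~1 gives the semicircle law for $H$. By Eq.~(\ref{eq:tail}), the difference between $H$ and $M(\tilde\varrho-\wn)/a$ has normalized trace norm $o(1)$. Equation~(\ref{eq:lidskii}) then proves the first claim of (a).

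If $t_n\to t>-\infty$, Eq.~(\ref{eq:clt}) implies $M\E\min(\xi^2/(ca_0)^2,1)\to\Phi(t)/c^2$ for each $c>0$. The left side is monotone in $c$, so $a/a_0\to\sqrt{\Phi(t)}$.

\subsection{Semistable regime}

Here $k_n/n\to\kappa$ and $\theta_n\le2^\alpha+o(1)$. Along the subsequence, $Mp_{k_n+j}\to\theta2^{-\alpha j}$ for each $j\in\mathbb Z$. Moreover, uniformly in $k$,
\begin{equation}
\frac{p_{k-1}}{p_k}\le2^\alpha+o(1)\quad(k\le k_n),\qquad
\frac{p_{k+1}}{p_k}\le2^{-\alpha}+o(1)\quad(k\ge k_n).
\label{eq:ratios}
\end{equation}
Fix an integer $l\ge0$ and put $f(k)=(-2)^{k-k_n}1_{\{k\le k_n+l\}}$. Since $2^\alpha<4$, dominated convergence gives
\begin{equation}
M\E f^m\to\theta\sum_{j\le l}2^{-\alpha j}(-2)^{jm}\qquad(m\ge2).
\end{equation}
It also shows that $k-k_n$ is tight under the law in (ii). So Proposition~1 applies.

The mean is an alternating sum, which we evaluate with the polynomial identity
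\begin{equation}
\sum_{j\le k}\binom njx^j(1-x)^{n-j}=(n-k)\binom nk\int_x^1u^k(1-u)^{n-k-1}\,\mathrm du\qquad(k<n).
\end{equation}
Set $x=2$ and substitute $u=2-y/n$. This gives
\begin{equation}
\E[\xi;K\le k]=(-1)^n(-2)^kp_k\,\frac{n-k}n\int_0^n\Big(1-\frac y{2n}\Big)^k\Big(1-\frac yn\Big)^{n-k-1}\mathrm dy .
\end{equation}
For $k=k_n+l$, the factor after $p_k$ tends to $(1-\kappa)/(1-\kappa/2)=1/(1+2^{\alpha-1})$, by dominated convergence. Therefore
\begin{equation}
M\E f\to\frac{\theta\,2^{-\alpha l}(-2)^l}{1+2^{\alpha-1}}=\frac\theta{1+2^{\alpha-1}}+\theta\sum_{j=1}^l2^{-\alpha j}(-2)^j .
\end{equation}
Summing the cumulants, we find that the spectrum of $\sum_if(K_i)$ converges to the law $\mu^{(l)}$ whose $R$-transform is Eq.~(\ref{eq:Rtransform}) restricted to $j\le l$.

In the free L\'evy--Khintchine representation, $\mu^{(l)}$ and $\mu_{\alpha,\theta}$ differ only by the part of the L\'evy measure with $j>l$, whose mass tends to zero. The Bercovici--Pata bijection, which matches classical and free infinitely divisible laws with the same L\'evy--Khintchine data, is weakly continuous~\cite{BNT}. Hence $\mu^{(l)}\to\mu_{\alpha,\theta}$.

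Finally, $(-1)^n(-2)^{-k_n}M\tilde\varrho-\sum_if(K_i)$ has rank at most $2^nM\Pr(K>k_n+l)$. By Eq.~(\ref{eq:ratios}), $M\Pr(K>k_n+l)\to\theta2^{-\alpha l}/(2^\alpha-1)$. The rank inequality and $l\to\infty$ complete the proof. \done

\section{SM~5: Proof of Theorem 1}

Sufficiency is Theorem~2(a) with $t=+\infty$. For necessity, assume that $X$ obeys the semicircle law.

\subsection{Number of shots}

This step holds for every state, provided that $\E\tilde\varrho=\varrho$. Fix $c>0$, split each snapshot into its parts with eigenvalues of modulus at most $ca_0$ and above $ca_0$, and center both parts. This gives $X=X'+X''$. By independence and Eq.~(\ref{eq:clt}),
\begin{equation}
\E\tau(X'^2)\le\Phi(t_n)+o(1),\qquad \E\tau|X''|\le\frac{2M}{a_0}\E[|\xi|;|\xi|>ca_0]\le\frac2c .
\end{equation}
The function $\psi(x)=\min(x^2,4)$ is $4$-Lipschitz and has semicircle mean one. Equation~(\ref{eq:lidskii}) gives $1\le\liminf\Phi(t_n)+8/c$. As $c$ is arbitrary, $t_n\to+\infty$.

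\subsection{Settings}

Suppose that the designs are not spread. Then there are $L$, $c>0$ and a subsequence along which some setting $\bm s$ has Hamming distance $\ell_i\le L$ from $\bm s^i$ for all $i$ in a set $I$ with $|I|\ge cM$. Let $X_I$ be the contribution of these shots to $X$.

Take the convex function $\psi(x)=\max(|x|-2,0)$. Since $\E\tau(X^2)\le1$, the semicircle law implies $\E\tau\psi(X)\to0$. The other shots are independent and centered, and $A\mapsto\tau\psi(A)$ is convex. Two uses of Jensen's inequality give
\begin{equation}
\E\tau\psi(X)\ge\E\tau\psi(X_I)\ge2^{-n}\sum_x\E\,\psi(\langle x|X_I|x\rangle),
\label{eq:jensen}
\end{equation}
where $x$ runs over the product eigenbasis of $\bm s$. Each diagonal entry has the law of
\begin{equation}
a_0^{-1}\sum_{i\in I}\big(2^{-\ell_i}\xi_i-2^{-n}\big),
\end{equation}
where the $\xi_i$ are independent versions of $\xi$ for $n-\ell_i$ qubits. The variance is $M^{-1}\sum_{i\in I}(10^{-\ell_i}-10^{-n})$, which lies in $[c10^{-L}/2,1]$ for large $n$. Since $t_n\to+\infty$ and $\ell_i\le L$, Eq.~(\ref{eq:clt}) for $n-\ell_i$ qubits gives Lindeberg's condition. Along a further subsequence the entry converges to a nondegenerate normal law. The right side of Eq.~(\ref{eq:jensen}) then stays bounded away from zero, a contradiction. \done

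\section{SM~6: Proof of Theorem 3}

By SM~5 the condition $t_n\to+\infty$ is necessary, so we assume it from the Gaussian replacement onwards.

\subsection{Covariance}

Let $\hat\varrho$ be a snapshot with a uniform setting. Each of its tensor factors $y$ satisfies $y^2=y+2\id$. Unbiasedness then gives
\begin{equation}
V:=(2/5)^n\,\E\hat\varrho^2=2^n\mathcal D^{\otimes n}(\varrho).
\end{equation}
Thus $\tau V=1$, and Eq.~(\ref{eq:flat}) says that $\tau|V-\id|\to0$. We have $V-\E X^2=a_0^{-2}\sum_i(\E\hat\varrho_i)^2\ge0$. For complete settings the normalized trace of this matrix is $10^{-n}\sum_{\bm\mu}3^{|\bm\mu|}T_{\bm\mu}^2\le(3/5)^n$, since $\sum_{\bm\mu}T_{\bm\mu}^2\le2^n$. For independent settings it is at most $5^{-n}$. Hence $\E\tau(X^2)\to1$.

Let $v(X)^2=\|\operatorname{Cov}(X)\|$, the supremum of $\E|\Tr AX|^2$ over $\Tr A^\dagger A=1$. For the six Pauli eigenvectors $u$ of a qubit put $y_u=3|u\rangle\langle u|-\id$. Let $G$ be one third of the sum of the outer products of the six vectors $u\otimes y_u\in\mathbb C^2\otimes\mathbb C^4$, with the Hilbert--Schmidt product on the second factor. By the Born rule, $\E|\Tr A\hat\varrho|^2$ is the expectation of $G^{\otimes n}$ in the product of $\varrho$ and the pure state $A$.

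The nonzero spectrum of $G$ is that of the Gram matrix
\begin{equation}
\tfrac13\langle u|u'\rangle\Tr(y_uy_{u'})=\tfrac32\delta_{uu'}+\tfrac16\langle u|u'\rangle .
\end{equation}
The matrix $(\langle u|u'\rangle)$ has norm $3$, so $\|G\|=2$. For every state we conclude that
\begin{equation}
v(X)^2\le(2/5)^n2^n=(4/5)^n .
\label{eq:v}
\end{equation}

\subsection{Gaussian replacement}

By Eq.~(\ref{eq:clt}) there are $\epsilon_n\to0$ with $(2/5)^n\E[\xi^2;|\xi|>\epsilon_na_0]\to0$. Remove from $\hat\varrho_i/a_0$ the eigenvalues of modulus above $\epsilon_n$, center the result, and call it $Z_i$. Then $\|Z_i\|\le2\epsilon_n$, and $X'=\sum_iZ_i$ satisfies $\E\tau[(X-X')^2]\to0$. Let $(\Gamma,\Gamma')$ be centered and jointly Gaussian with the covariance of $(X,X')$. Then also $\E\tau[(\Gamma-\Gamma')^2]\to0$.

Following Lindeberg, replace the $Z_i$ one at a time by independent Gaussian matrices $\Gamma_i$ with the same covariance, and expand the resolvent to second order. The terms of order at most two agree in expectation. So $\E\tau(z-X')^{-1}$ and $\E\tau(z-\Gamma')^{-1}$ differ by at most
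\begin{equation}
|\operatorname{Im}z|^{-4}\sum_i\E\big(\tau|Z_i|^3+\tau|\Gamma_i|^3\big)=O(\epsilon_n)\,|\operatorname{Im}z|^{-4}.
\end{equation}
Here we used $\sum_i\E\tau(Z_i^2)\le1$, the Cauchy--Schwarz inequality, and the consequence $\E\tau(\Gamma_i^4)\le3\tau[(\E Z_i^2)^2]\le12\epsilon_n^2\,\E\tau(Z_i^2)$ of Wick's formula. Thus $X$ obeys the semicircle law exactly when the expected spectral distribution of $\Gamma$ converges to the semicircle.

\subsection{Compression}

Fix $\Theta\ge2$ and let $Q$ be the spectral projection of $V$ on $[0,\Theta]$. Then $\tau(\id-Q)\le1/\Theta$. Put
\begin{equation}
Y=Q\Gamma Q,\qquad \mathcal S(A)=\E\,YAY,\qquad W=\mathcal S(\id).
\end{equation}
We have $W\le QVQ\le V$, $\|W\|\le\Theta$ and $v(Y)\le v(X)$.

Let $m_{2p}$ be the sum of the noncrossing terms in Wick's formula for $\E\tau(Y^{2p})$. Theorem~2.7 of Ref.~\cite{BBvH} states that, for any centered Hermitian Gaussian matrix $Y$,
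\begin{equation}
\big|[\E\tau(Y^{2p})]^{1/2p}-m_{2p}^{1/2p}\big|\le2p^{3/4}\,v(Y)^{1/2}\,\|\E Y^2\|^{1/4}.
\end{equation}
Each noncrossing term is the normalized trace of a matrix built from $\id$ by products and $p$ applications of $\mathcal S$. The map $\mathcal S$ is completely positive and self-adjoint, so its norm is at most $\Theta$ for both the operator norm and the trace norm. With Eq.~(\ref{eq:v}), every moment of $Y$ is bounded in $n$, and $\E\tau(Y^{2p})=m_{2p}+o(1)$. In particular,
\begin{equation}
\E\tau(Y^4)=2\tau(W^2)+o(1).
\label{eq:fourth}
\end{equation}

\subsection{Sufficiency}

Assume $\tau|V-\id|\to0$ and take $\Theta=2$. Then $\E\tau[(\Gamma-Y)^2]\le2\tau[(\id-Q)V]\to0$. Hence $\tau W\to1$, and $W\le V$ gives $\tau|W-\id|\to0$. Consider sequences of matrices that are bounded in operator norm and tend to $\id$ in normalized trace norm. This class is closed under products and under $\mathcal S$. So every noncrossing term tends to one, and $m_{2p}$ tends to the $p$th Catalan number. The odd moments vanish by symmetry. The expected spectral distributions of $Y$, and hence of $\Gamma$, converge to the semicircle.

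\subsection{Necessity}

Assume that the expected spectral distribution of $\Gamma$ converges to the semicircle. The matrix $\Gamma-Y$ has rank at most $2^{n+1}/\Theta$, and $\min(x^2,4)$ has total variation $8$. The rank inequality gives $\tau W\ge1-16/\Theta-o(1)$.

Compression does not increase any singular value, so $\E\tau\min(Y^4,c)\le\E\tau\min(\Gamma^4,c)\le2+o(1)$ for each $c$. The sixth moments of $Y$ are bounded, and letting $c\to\infty$ gives $\E\tau(Y^4)\le2+o(1)$. By Eq.~(\ref{eq:fourth}), $\tau(W^2)\le1+o(1)$. Therefore $\tau[(W-\id)^2]\le32/\Theta+o(1)$, and
\begin{equation}
\tau|V-\id|\le\tau(V-W)+\tau|W-\id|\le\frac{16}\Theta+\sqrt{\frac{32}\Theta}+o(1).
\end{equation}
Letting $\Theta\to\infty$ proves Eq.~(\ref{eq:flat}). \done

\section{SM~7: Random pure states, tetrahedral measurements and extreme eigenvalues}

\subsection{Random pure states}

We use the likelihood argument of Ref.~\cite{CCHL}. Let $\chi$ be Haar random, and let $u_1,\dots,u_M$ be the product vectors of a list of outcomes. The probability of this list, divided by its probability under white noise, is
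\begin{equation}
\E\prod_i2^n|\langle u_i|\chi\rangle|^2=\frac{\operatorname{per}(\langle u_i|u_{i'}\rangle)}{\prod_{j<M}(1+j2^{-n})}\ge1-\frac{M^2}{2^{n+1}} .
\end{equation}
The inequality holds because the permanent of a positive semidefinite matrix is at least the product of its diagonal entries~\cite{Marcus}. The total variation distance is thus at most $M^2/2^{n+1}$. For $M=o(2^{n/2})$ and spread designs, the conclusions of Theorem~2 for $\tilde\varrho$ follow, with probabilities taken over $\chi$ and the outcomes.

\subsection{Tetrahedral measurements}

The snapshot factors are now $(\id+3\bm b\cdot\bm\sigma)/2$. For white noise, the unit vectors $\bm b$ are independent and uniform on the vertices of a regular tetrahedron. So $\E\bm b=0$ and $\E b_kb_l=\delta_{kl}/3$, and Eq.~(\ref{eq:scalar}) still holds. In Eq.~(\ref{eq:ye}), replace $r_B\sigma_B$ by $\bm b_B\cdot\bm\sigma$. In the proof of Lemma~2, use $3b_{\ba,1}$ and $3b_{\bb,3}$ in place of $r_\ba$ and $r_\bb$. Since $\E[3b_{B,k}h_B]=\lambda\sigma_k$, the same contradiction arises, with $\sigma_1$ and $\sigma_3$ in place of $\sigma_\ba$ and $\sigma_\bb$. Hence any $L$ qubits can serve as $J$ in SM~3. The rest of SM~3 and SM~4 is unchanged.

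\subsection{Extreme eigenvalues}

Let $\varrho=\wn$, with independent uniform settings, and let $u$ be the product vector observed in the first shot. That shot contributes $(1+o(1))\sqrt{(8/5)^n/M}$ to $\langle u|X|u\rangle$. The other shots contribute a centered term of variance at most $(4/5)^n$, by Eq.~(\ref{eq:v}). So $\lambda_{\max}(X)\to\infty$ in probability if $M\ll(8/5)^n$.

For the converse we quote Theorem~1.4 of Ref.~\cite{BBvH}, which rests on Ref.~\cite{BvH}. If $X$ is a sum of independent centered Hermitian $2^n\times2^n$ matrices of norm at most $\epsilon$, and $\E X^2\le\id$, then
\begin{equation}
\E\|X\|\le2+C\big[v(X)^{1/2}n^{3/4}+\epsilon^{1/3}n^{2/3}+\epsilon n\big]
\end{equation}
with a universal constant $C$. We can take $\epsilon=2\sqrt{(8/5)^n/M}$. For $M\gg n^4(8/5)^n$ this gives $\E\|X\|\le2+o(1)$. Together with the semicircle law, it shows that the extreme eigenvalues tend to $\pm2$ in probability.

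\end{document}
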